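# Generic coverage for model-free variable selection via response transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares on transformed responses can only detect variables whose population coefficients are nonzero. That every active variable has this property is usually assumed, through the coverage condition, and symmetric terms in the regression are the standard counterexample. We study when it holds for almost every covariance matrix. For normal and multivariate $t$ designs and any model, a variable has a nonzero coefficient generically if and only if it enters the odd part of the transformed regression function. With strictly log-concave additive errors and a regression function that is almost nowhere even, any three slices reveal every active variable, whatever the structural dimension. Two slices do not suffice. Our main theorem concerns the whole central subspace. For a normal design, additive errors and a real-analytic link, either the link is even and sliced inverse regression finds nothing, or sliced inverse regression is exhaustive for almost every covariance matrix. Analyticity cannot be replaced by infinite differentiability.

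## 1 Introduction

Sufficient dimension reduction looks for the smallest subspace $\mathcal C\subseteq\mathbb R^p$ such that a response $Y$ depends on covariates $X$ only through their projection on $\mathcal C$. Its dimension $d$ is the structural dimension. Sliced inverse regression (SIR; Li, 1991) and its least squares relatives (Yin and Cook, 2002; Cook and Ni, 2006; Wu and Li, 2011) use only the covariances between $X$ and transformations of $Y$. Under an elliptical design they produce vectors in $\mathcal C$. That these vectors span $\mathcal C$ is an extra assumption, the *coverage condition*. It can fail under symmetric dependence (Cook and Weisberg, 1991), for instance when $Y=X_1+X_2^2+\eta$ and $X$ is standard normal.

Han, Guo and Zou (2022) built a selection procedure on these coefficients, called model-free selection via data splitting (MFSDS). They assume coverage and take $H>d$ transformations. Their simulations, however, contain the symmetric terms $|\beta^\top X|$, $(\beta^\top X)^2$ and $|\beta^\top X|\eta$. They also use four slices on models with $d=4$ and $d=5$, where coverage is impossible. On the other hand, their covariates are correlated. This suggests a question: *does correlation alone make every active variable visible to least squares, and how many slices does it take?*

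The classical remedy for symmetry is to use second moments (Li, Zha and Chiaromonte, 2005; Li and Wang, 2007), while the theory of SIR keeps coverage as a hypothesis (Huang, Tian and Lin, 2023). The closest results come from learning theory. Following Kalai, Samorodnitsky and Teng (2009), Cornacchia, Mikulincer and Mossel (2025) showed that a random shift of the mean creates first-order signal in single-index models and sparse Boolean functions. A shift does not give coverage: if $X\sim N(\mu,I)$ and $Y=\|X\|^2$, then SIR sees only the direction of $\mu$. Damian, Lee and Bruna (2025, Section 5) showed that after almost every linear change of the indices, a Gaussian multi-index model has generative leap exponent at most two. This allows second moments and several rounds of conditioning on directions already found. We show that for non-even analytic links, one round of first moments finds everything.

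Our contributions are as follows. (1) For every model and every bounded transformation, we identify the variables that are visible under a generic covariance, and the exact order of their signal under weak correlation. (2) For a large class of additive-error models, we show that three slices suffice for variable selection regardless of $d$, and that two do not. (3) We prove that the coverage condition holds generically for every non-even analytic link, with the minimal number $d+1$ of slices. (4) We deduce sure screening and a sample size threshold for MFSDS. The main difficulty is in (3), which concerns a determinant rather than single coefficients.

Section 2 formulates the problem and Section 3 recalls MFSDS. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. The theorems are proved in the Appendix, and two key lemmas in the Supplementary Material after the references.

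**Notations.** A function *depends on* $x_j$ if it is not almost everywhere equal to a function of the other coordinates. A property holds for *generic* positive definite (or symmetric) matrices if it holds outside the zero set of a real-analytic function that is not identically zero. Such a zero set is closed and Lebesgue null. We write $\phi_\Sigma$ for the $N(0,\Sigma)$ density, $\mathrm{He}_a$ for the Hermite polynomial with multi-index $a$, and $\partial_w$ for the derivative in direction $w$.

## 2 Problem and model formulation

A *model* is a conditional law of $Y$ given $X=x$. It is held fixed while the covariance of $X$ varies. The active set $\mathcal A$ consists of the $j$ such that the model depends on $x_j$.

**Assumption 1 (Design).** $X$ is normal, or multivariate $t_\nu$ with $\nu>2$, with mean zero and covariance $\Sigma\succ0$.

These laws are equivalent to Lebesgue measure, so $\mathcal A$ and $\mathcal C$ do not change with $\Sigma$. For a bounded transformation $\mathbf f=(f_1,\dots,f_H)^\top$, put $m(x)=\mathbb E\{\mathbf f(Y)\mid X=x\}$. The population least squares coefficients are

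$$
B(\Sigma)=\Sigma^{-1}\mathbb E\{X\,m(X)^\top\},
$$

with rows $B_j(\Sigma)\in\mathbb R^H$. Centering $\mathbf f$ does not change them. If $m(x)=\tilde m(\beta^\top x)$ with $\beta$ of full column rank, then linearity of $\mathbb E(X\mid\beta^\top X)$ gives

$$
B(\Sigma)=\beta\,\Gamma^{-1}\mathbb E\{Z\,\tilde m(Z)^\top\},\qquad Z=\beta^\top X,\quad \Gamma=\beta^\top\Sigma\beta. \tag{1}
$$

Thus $\mathrm{Span}\,B(\Sigma)\subseteq\mathcal C$, and the *visible set* $\mathcal V(\Sigma)=\{j:B_j(\Sigma)\ne0\}$ is contained in $\mathcal A$. We distinguish

$$
\text{variable coverage: } \mathcal V(\Sigma)=\mathcal A,\qquad\quad
\text{subspace coverage: } \mathrm{Span}\,B(\Sigma)=\mathcal C .
$$

The second implies the first. The first is exactly what makes testing $B_j=0$ equivalent to testing $j\notin\mathcal A$.

A *slicing* with $H$ slices uses the indicators of the intervals determined by fixed cut points $y_1<\dots<y_{H-1}$. Replacing them by the $H-1$ functions $\mathbb I(Y\le y_h)$, or by $\mathbb I(Y>y_h)$, changes neither $\mathcal V(\Sigma)$ nor $\mathrm{Span}\,B(\Sigma)$. In particular, subspace coverage requires $H\ge d+1$.

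## 3 Variable selection via data splitting

We recall the procedures of Han, Guo and Zou (2022). An i.i.d. sample is divided into two halves of size $n$.

### 3.1 Low-dimensional procedure

On half $k$, let $\widehat B_k$ be the least squares estimate of $B$, and let $s_{kj}^2$ be the $j$th diagonal entry of $(\sum_iX_{ki}X_{ki}^\top)^{-1}$. Put

$$
W_j=\frac{\widehat B_{1j}^\top\widehat B_{2j}}{s_{1j}s_{2j}},\qquad
L=\inf\Big\{t>0:\frac{\#\{j:W_j\le-t\}}{\#\{j:W_j\ge t\}\vee1}\le\alpha\Big\}. \tag{2}
$$

The selected set is $\widehat{\mathcal A}(L)=\{j:W_j\ge L\}$.

### 3.2 High-dimensional procedure

Column $h$ of $\widehat B_1$ now minimizes $n^{-1}\sum_i\{f_h(Y_{1i})-X_{1i}^\top b\}^2+\lambda\|b\|_1$. Let $\mathcal S$ index the nonzero rows of $\widehat B_1$. The quantities $\widehat B_2$ and $s_{kj}$ are computed from the covariates in $\mathcal S$, and $W_j=0$ for $j\notin\mathcal S$. The threshold $L_+$ is obtained by adding one to the numerator of the ratio defining $L$.

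## 4 Theoretical results

The first result makes no assumption on the model. Let $m^o(x)=\{m(x)-m(-x)\}/2$, and let $\mathcal A^o$ be the set of $j$ such that $m^o$ depends on $x_j$. Write $\widehat m(a)=\int m\,\mathrm{He}_a\,\phi_I$. For $j\in\mathcal A^o$, let $2k_j+1$ be the smallest odd value of $|a|$ for which $a_j\ge1$ and $\widehat m(a)\ne0$. It exists because the Hermite expansion of $m^o$ consists of the terms of odd degree.

**Theorem 4.1 (Generic visibility).** *Suppose Assumption 1 holds.*

*(i) $\mathcal V(\Sigma)\subseteq\mathcal A^o$ for every $\Sigma$, with equality for generic $\Sigma$.*

*(ii) Under the normal design, for generic symmetric $\Delta$ and every $j\in\mathcal A^o$, the vector $\rho^{-k_j}B_j(I+\rho\Delta)$ has a finite nonzero limit as $\rho\to0$.*

A variable that enters the regression function only through an even term may still enter $m^o$, because a nonlinear transformation mixes even and odd terms. The next result says how many slices this takes.

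**Assumption 2 (Additive error).** $Y=\theta(X)+\eta$, where $\eta$ is independent of $X$ and has a positive, strictly log-concave density on $\mathbb R$. The function $\theta$ is measurable, and $\theta(x)\ne\theta(-x)$ for almost every $x$.

**Theorem 4.2 (Three slices).** *Suppose Assumptions 1 and 2 hold. Every slicing with $H\ge3$ has variable coverage for generic $\Sigma$. For every slicing with $H=2$ and every $p\ge2$, there is a model satisfying Assumption 2 for which variable coverage fails at every $\Sigma$.*

Theorem 4.2 needs no smoothness, and the cut points are arbitrary. The requirement $H>d$ is therefore generically unnecessary for selecting variables in these models. We now turn to the subspace.

**Assumption 3 (Identifiable mixtures).** The law of $Y$ given $X=x$ is $Q_{g(\beta^\top x)}$, where $\beta\in\mathbb R^{p\times d}$ has rank $d$ and $g:\mathbb R^d\to\mathbb R$ is measurable. The kernel $(Q_t)_{t\in\mathbb R}$ satisfies $\int Q_t\,\mu(dt)\ne0$ for every nonzero, compactly supported, finite signed measure $\mu$.

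**Assumption 4 (Link).** On some open ball centered at the origin, $g$ is real-analytic and not even, and $\partial_1g,\dots,\partial_dg$ are linearly independent.

**Remark 1.** Assumption 3 holds for $Y=g(\beta^\top X)+\eta$ with *any* independent error, including $\eta=0$. Indeed, the Fourier transform of $\mu$ is entire, and that of $\eta$ is nonzero near the origin. If $g$ is analytic on all of $\mathbb R^d$, then linear independence in Assumption 4 only says that no index is redundant.

**Theorem 4.3 (Generic subspace coverage).** *Suppose Assumptions 3 and 4 hold.*

*(i) Under the normal design, there is a slicing with $d+1$ slices such that $\mathrm{Span}\,B(\Sigma)=\mathcal C=\mathrm{Span}\,\beta$ for generic $\Sigma$.*

*(ii) The same slicing has this property under the $t_\nu$ design, for all but finitely many $\nu>2$.*

*(iii) If $Y=g(\beta^\top X)+\eta$ with an independent nondegenerate normal error, then almost every choice of $d$ cut points works in (i).*

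For a nonconstant link analytic on $\mathbb R^d$, this is a dichotomy under the normal design. If $g$ is even, then $B(\Sigma)=0$ for every $\mathbf f$ and $\Sigma$. Otherwise subspace coverage holds generically, however many even terms $g$ contains. In the terminology of Damian, Lee and Bruna (2025), the model then has a single leap, of order one. By (1), only $\Gamma$ matters, so the conclusion also holds for any fixed $\Sigma$ and almost every $\beta$.

Our last result translates variable coverage into power.

**Theorem 4.4 (Selection of all active variables).** *Let the design be normal, and fix $\mathbf f$ and a nonempty set $\mathcal A$.*

*(i) Fix the law of $(X_{\mathcal A},Y)$, with $B_j\neq0$ for all $j\in\mathcal A$. Let $p\ge2$ vary with $n$, with the eigenvalues of $\Sigma$ in a fixed interval $[\kappa^{-1},\kappa]$. If $\lambda\to0$ and $n\lambda^2/\log p\to\infty$, then $\Pr(\mathcal A\subseteq\mathcal S)\to1$. If also $|\mathcal A|\ge1/\alpha$, then $\Pr\{\mathcal A\subseteq\widehat{\mathcal A}(L_+)\}\to1$.*

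*(ii) Fix $p$ and a model with $\mathcal A^o=\mathcal A$, and put $k^*=\max_{j\in\mathcal A}k_j$. Let $\Sigma=I+\rho_n\Delta$, with $\Delta$ generic and $\rho_n\to0$. For the low-dimensional procedure, $\Pr\{\mathcal A\subseteq\widehat{\mathcal A}(L)\}$ tends to one if $n\rho_n^{2k^*}\to\infty$. Its upper limit is at most $1/2$ if $n\rho_n^{2k^*}\to0$.*

Under Assumption 2, three slices and a generic covariance of $X_{\mathcal A}$ therefore give sure screening whenever $\log p=o(n)$. Han, Guo and Zou (2022) take sure screening as an assumption.

## 5 Examples

### 5.1 The simulation models of Han, Guo and Zou

Their Scenarios 1a–1d and 2a–2c satisfy Assumption 2. Any four fixed slices thus give variable coverage for generic normal and $t$ designs. Scenario 1d has the link

$$
g(z)=\frac{z_1}{0.5+(1.5+z_2)^2}+z_3^2+e^{z_4},
$$

which satisfies Assumption 4. Under a normal design, five slices generically recover all four directions, including the squared one.

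Scenario 1e is $Y=g(Z)+|Z_5|\eta$, with $g(z)=2z_1^2\sin z_2+3z_3^3e^{z_4}$. For $f=\mathbb I(Y>y)$ we have $m=\Phi\{(g-y)/|z_5|\}$. As $|z_5|\to\infty$,

$$
|z_5|\,m^o\to(2\pi)^{-1/2}\,(2z_1^2\sin z_2+3z_3^3\cosh z_4).
$$

Hence $m^o$ depends on all five indices, which involve disjoint sets of covariates. Theorem 4.1 gives generic variable coverage, even for the variables that affect only the error variance.

### 5.2 An explicit exceptional set

Let $Y=g(Z)+\eta$, with $Z\sim N(0,\Gamma)$ and $g(z)=b^\top z+z^\top Az/2$ for a symmetric $A$. Stein's identity gives

$$
\Gamma^{-1}\mathbb E(Ze^{itY})=it\,\mathbb E(e^{itY})\,(I-itA\Gamma)^{-1}b .
$$

By Fourier uniqueness and expansion at $t=0$, the vectors $\Gamma^{-1}\mathbb E\{Zf(Y)\}$, over all bounded $f$, span the smallest $A\Gamma$-invariant subspace containing $b$.

Take $g(z)=z_1+z_2^2+\dots+z_d^2$ and $\Gamma=(\rho^{|i-j|})$. A subspace containing $e_1$ is invariant under $A\Gamma=2(I-e_1e_1^\top)\Gamma$ exactly when it is invariant under $\Gamma$, or equivalently under $\Gamma^{-1}$. For $\rho\ne0$, the matrix $\Gamma^{-1}$ is tridiagonal with nonzero entries next to the diagonal. So first moments find one direction at $\rho=0$, and all $d$ directions at every other $\rho\in(-1,1)$.

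### 5.3 Smoothness is not enough

Let $d\ge2$ and $q(z)=z_1^2-z_2^2-\dots-z_d^2$. Put $g(z)=\mathrm{sgn}(z_1)e^{-1/q(z)}$ where $q(z)>0$, and $g(z)=0$ elsewhere. This link is infinitely differentiable and odd, and its partial derivatives are linearly independent on every ball around the origin.

For any $\Gamma$, we can write $Z\sim N(0,\Gamma)$ as $MG$, with $G\sim N(0,I)$ and

$$
q(MG)=a_1G_1^2-\sum_{k\ge2}a_kG_k^2,\qquad a_1,\dots,a_d>0 .
$$

The sign of $G_1$ distinguishes the two components of $\{q>0\}$. Hence $g(MG)$ is even in each of $G_2,\dots,G_d$. For $Y=g(Z)+\eta$, the matrix $B$ therefore has rank at most one, for every transformation and every covariance.

## 6 Discussion

For non-even analytic links under a normal design, the familiar failures of SIR occur only on a null set of covariance matrices. Selecting variables asks for much less than recovering the subspace: three slices rather than $d+1$, and no smoothness.

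These results have limits. A generic coefficient can be small, as Theorem 4.1(ii) quantifies, and we give no lower bound uniform over models. A prescribed family of covariances may lie inside the exceptional set, and then needs a calculation like that in Section 5.2. Theorem 4.4 concerns power and makes no claim about the false discovery rate. We do not know whether Theorem 4.3 extends to all elliptical designs with positive density, or whether Theorem 4.2 holds for slices of exactly equal probability.

## Appendix

We first note that $B(\Sigma)$ is real-analytic. With $\Omega=\Sigma^{-1}$, the density of $X$ is $(\det\Omega)^{1/2}\psi(x^\top\Omega x)$, where $\psi(u)$ is proportional to $e^{-u/2}$ or to $(\nu-2+u)^{-(\nu+p)/2}$. By domination, $\int x\,m(x)^\top\psi(x^\top\Omega x)\,dx$ is holomorphic on the complex symmetric matrices with positive definite real part. So a row or minor of $B$ is generically nonzero as soon as it is nonzero at one $\Sigma$.

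Theorem 4.3 rests on two lemmas. Let $U$ be an open ball centered at the origin of a $d$-dimensional Euclidean space. Call $g$ *admissible* if it is analytic and not even on $U$, and $\partial_wg\not\equiv0$ for every $w\ne0$. Admissibility is preserved when $U$ shrinks.

**Lemma A.1 (Hyperplane sections).** *Let $g$ be admissible and $d\ge2$. For a dense set of $x\in U$, we have $\nabla g(x)\ne0$, and the restriction of $g$ to $U\cap\nabla g(x)^\perp$ is admissible.*

**Lemma A.2 (Isolated frame).** *If $g$ is admissible, there is a basis $x_1,\dots,x_d$ whose ellipsoid $\{\sum_kc_kx_k:\|c\|\le1\}$ lies in $U$ and which has the following property. If*

$$
\sum_kx_k'x_k'^\top=\sum_kx_kx_k^\top\quad\text{and}\quad g(x_k')=g(x_k)\ \text{ for all }k,
$$

*then $x_k'=x_k$ for all $k$.*

### Proof of Theorem 4.1

Consider the normal design. Since $\Sigma^{-1}x\,\phi_\Sigma(x)=-\nabla\phi_\Sigma(x)$ is odd,

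$$
B_j(\Sigma)=-\int m\,\partial_j\phi_\Sigma=-\int m^o\,\partial_j\phi_\Sigma .
$$

If $j\notin\mathcal A^o$, integrating first over $x_j$ gives zero.

Now let $j\in\mathcal A^o$. We use the heat equation $\partial_\rho\phi_{I+\rho\Delta}=\frac12\sum_{r,s}\Delta_{rs}\partial_r\partial_s\phi_{I+\rho\Delta}$ (Plackett, 1954) and the identity $\partial^a\phi_I=(-1)^{|a|}\mathrm{He}_a\phi_I$. They give

$$
\frac{d^k}{d\rho^k}B_j(I+\rho\Delta)\Big|_{\rho=0}=2^{-k}\sum_{|a|=2k}c_a(\Delta)\,\widehat m(a+e_j),
$$

where $(\xi^\top\Delta\xi)^k=\sum_ac_a(\Delta)\xi^a$. The right side vanishes for $k<k_j$. For $k=k_j$ it is a nonzero polynomial in $\Delta$, because the functions $c_a(uu^\top)=(2k)!\,u^a/a!$ of $u$ are linearly independent. This proves (ii). With analyticity, it also proves (i) for the normal design.

For the $t_\nu$ design, write $X=G/\sqrt\tau$, with $G\sim N(0,\Sigma)$ independent of $\tau\sim\chi^2_\nu/(\nu-2)$. Using superscripts for the design, $B^t(\Sigma)=\mathbb E\{\tau^{-1}B^N(\Sigma/\tau)\}$. Thus $B_j^t\equiv0$ for $j\notin\mathcal A^o$. For $r>0$, a change of variable gives

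$$
B_j^t(r\Sigma)=c_\nu\,r^{\nu/2-1}\int_0^\infty e^{-(\nu-2)ru/2}\,u^{\nu/2-2}B_j^N(\Sigma/u)\,du,
$$

where $c_\nu>0$ and $\|B_j^N(\Sigma/u)\|\le C\sqrt u$. If $B_j^t\equiv0$, uniqueness of the Laplace transform gives $B_j^N\equiv0$, and so $j\notin\mathcal A^o$. ∎

### Proof of Theorem 4.2

Let $\varphi$ be the error density. For two cut points $y_1<y_2$, put $\gamma_h(t)=\Pr(t+\eta>y_h)$ and $\gamma=(\gamma_1,\gamma_2)$. Each $\gamma_h$ is an increasing bijection from $\mathbb R$ to $(0,1)$. By strict log-concavity, $\gamma_2'(t)/\gamma_1'(t)=\varphi(y_2-t)/\varphi(y_1-t)$ is strictly increasing. Hence $\gamma_2=\Psi\circ\gamma_1$ with $\Psi$ strictly convex.

It follows that a nonzero chord of $\gamma$ determines its endpoints. Indeed, suppose $\gamma(a)-\gamma(b)=\gamma(a')-\gamma(b')$ with $a\ne b$, and put $\delta=\gamma_1(a)-\gamma_1(b)\ne0$. The map $u\mapsto\Psi(u+\delta)-\Psi(u)$ is strictly monotone, and it takes the same value at $\gamma_1(b)$ and $\gamma_1(b')$. Therefore $b=b'$ and $a=a'$.

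Let $j\notin\mathcal A^o$. For almost every pair $x,x'$ differing only in coordinate $j$, we have $\theta(x)\ne\theta(-x)$ and

$$
\gamma\{\theta(x)\}-\gamma\{\theta(-x)\}=\gamma\{\theta(x')\}-\gamma\{\theta(-x')\}.
$$

So $\theta(x)=\theta(x')$ for almost every such pair, which means $j\notin\mathcal A$. Thus $\mathcal A^o=\mathcal A$, and Theorem 4.1 applies.

For a single cut point $y_1$, take $\theta(x)=\gamma_1^{-1}\{1/2+(\sin x_1+\cos x_2)/5\}$. Assumption 2 holds and $\mathcal A=\{1,2\}$. The odd part of $\Pr(Y>y_1\mid X=x)$ is $(\sin x_1)/5$, so $\mathcal A^o=\{1\}$. ∎

### Proof of Theorem 4.3

Write $F_y(t)=Q_t(-\infty,y]$. For $\mathbf y\in\mathbb R^d$ and $Z\sim N(0,\Gamma)$, let $D_{\mathbf y}(\Gamma)$ be the determinant of the matrix with columns $\mathbb E[Z\,F_{y_k}\{g(Z)\}]$, $k=1,\dots,d$.

To prove (i), it suffices to find one pair $(\mathbf y,\Gamma)$ with $D_{\mathbf y}(\Gamma)\ne0$. The $y_k$ are then distinct. Every $\Gamma\succ0$ equals $\beta^\top\Sigma\beta$ for some $\Sigma\succ0$, so (1) and analyticity give $\mathrm{Span}\,B(\Sigma)=\mathrm{Span}\,\beta$ generically. The space $\mathcal C$ lies between these two.

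*Step 1: the determinant is a Laplace transform.* Let $\mathbf Z$ have independent $N(0,\Gamma)$ columns $Z_1,\dots,Z_d$. By multilinearity,

$$
D_{\mathbf y}(\Gamma)=\mathbb E\Big[\det\mathbf Z\,\prod_kF_{y_k}\{g(Z_k)\}\Big].
$$

Write $\mathbf Z=S^{1/2}O$, with $S=\mathbf Z\mathbf Z^\top$. The law of $\mathbf Z$ is invariant under right multiplication by orthogonal matrices. Hence $O$ is Haar distributed on the orthogonal group and independent of $S$. The Wishart density of $S$ is $c_\Gamma(\det S)^{-1/2}e^{-\mathrm{tr}(\Gamma^{-1}S)/2}$, with $c_\Gamma>0$.

Let $\mu_S$ be the image of the signed measure $\det(O)\,dO$ under the map

$$
T_S(O)=\big(g(S^{1/2}Oe_1),\dots,g(S^{1/2}Oe_d)\big).
$$

Since $\det\mathbf Z=(\det S)^{1/2}\det O$, we obtain

$$
D_{\mathbf y}(\Gamma)=c_\Gamma\int_{S\succ0}J_{\mathbf y}(S)\,e^{-\mathrm{tr}(\Gamma^{-1}S)/2}\,dS,\qquad
J_{\mathbf y}(S)=\int\prod_kF_{y_k}(t_k)\,\mu_S(dt), \tag{A.1}
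$$

where $|J_{\mathbf y}|\le1$.

*Step 2: $\mu_S\ne0$ on an open set.* Take the basis in Lemma A.2, and write $(x_1,\dots,x_d)=S_0^{1/2}O_0$. The map $T_{S_0}$ is continuous, and it takes the value $t^0=(g(x_1),\dots,g(x_d))$ only at $O_0$. So the compact set $T_{S_0}\{O:\det O=-\det O_0\}$ does not contain $t^0$.

Choose a bounded continuous $\chi\ge0$ that vanishes on this compact set and has $\chi(t^0)>0$. Then $\int\chi\,d\mu_{S_0}\ne0$. For $S$ near $S_0$, the image of the closed unit ball under $S^{1/2}$ stays in $U$. By continuity, $\mu_S$ is nonzero and compactly supported for all $S$ in a neighborhood of $S_0$.

*Step 3: conclusion of (i).* Suppose $D_{\mathbf y}\equiv0$ for all $\mathbf y$. Uniqueness of the Laplace transform in (A.1) gives $J_{\mathbf y}=0$ almost everywhere, for each $\mathbf y$. Hence some $S$ in the neighborhood from Step 2 has $J_{\mathbf y}(S)=0$ for all rational $\mathbf y$. By right-continuity, this holds for all $\mathbf y$.

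Fix $y_2,\dots,y_d$. By Assumption 3, the signed measure

$$
A\mapsto\int\mathbb I(t_1\in A)\prod_{k\ge2}F_{y_k}(t_k)\,\mu_S(dt)
$$

is zero. Repeating this argument replaces each remaining factor by an indicator. Thus $\mu_S$ vanishes on all rectangles, contradicting Step 2.

*Part (ii).* Fix $(\mathbf y,\Gamma)$ with $D_{\mathbf y}(\Gamma)\ne0$. Let $M_\nu$ have columns

$$
\int z\,F_{y_k}\{g(z)\}\,(1+z^\top\Gamma^{-1}z/\nu)^{-(\nu+d)/2}\,dz .
$$

Up to a positive factor, these are the vectors $\mathbb E[ZF_{y_k}\{g(Z)\}]$ under the $t_\nu$ law with scatter matrix $\Gamma$. By domination, $\det M_\nu$ is holomorphic on $\mathrm{Re}\,\nu>1$.

For real $\nu\ge d+2$, the weight is at most $\{1+z^\top\Gamma^{-1}z/(d+2)\}^{-(d+2)/2}$. Dominated convergence shows that $\det M_\nu$ tends to a positive multiple of $D_{\mathbf y}(\Gamma)$ as $\nu\to\infty$. It therefore has finitely many zeros in $[2,\infty)$. For every other $\nu>2$, apply (1) and analyticity in $\Sigma$.

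*Part (iii).* With a normal error, the derivative of $y\mapsto\mathbb E[ZF_y\{g(Z)\}]$ is the convolution of a finite vector measure with a normal density, so it is analytic. Thus $\mathbf y\mapsto D_{\mathbf y}(\Gamma)$ is analytic and, for the $\Gamma$ above, not identically zero. ∎

### Proof of Theorem 4.4

(i) We use the standard lasso argument of Bickel, Ritov and Tsybakov (2009). Let $s=|\mathcal A|$. Fix column $h$ of $B$, call it $b$, and put $\varepsilon=f_h(Y)-X^\top b$. By (1), $b$ is supported on $\mathcal A$ and its entries there are fixed. The variable $\varepsilon$ is sub-Gaussian and uncorrelated with $X$. On each half, Bernstein's inequality gives

$$
\Big\|n^{-1}\sum_iX_i\varepsilon_i\Big\|_\infty=o_p(\lambda),\qquad \max_{j,l}|\widehat\Sigma_{jl}-\Sigma_{jl}|=o_p(1).
$$

The following statements hold with probability tending to one. The lasso error $\delta$ satisfies

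$$
\delta^\top\widehat\Sigma\delta\le(\lambda/2)\,(3\|\delta_{\mathcal A}\|_1-\|\delta_{\mathcal A^c}\|_1).
$$

Hence $\|\delta\|_1\le4\sqrt s\|\delta\|_2$, and so $\delta^\top\widehat\Sigma\delta\ge\|\delta\|_2^2/(2\kappa)$. This gives $\|\delta\|_2\le3\kappa\sqrt s\,\lambda\to0$. Since every active row of $B$ is nonzero, $\mathcal A\subseteq\mathcal S$.

At a selected coordinate, the optimality conditions give $|(\Sigma\delta)_j|\ge\lambda/4$. Therefore $|\mathcal S|\le144H\kappa^4s$. It follows that both estimates are uniformly consistent on $\mathcal S$, and that $ns_{kj}^2\in[1/(2\kappa),2\kappa]$ there. Thus $\min_{\mathcal A}W_j\ge cn$ for some $c>0$, while $\max_{\mathcal A^c}|W_j|=o_p(n)$. At $t=\min_{\mathcal A}W_j$, the ratio defining $L_+$ equals $1/s$. If $s\ge1/\alpha$, then $L_+\le t$.

(ii) Since $\Sigma\to I$, we have $ns_{kj}^2\to1$ in probability. By Lyapunov's theorem, $\sqrt n\{\widehat B_{kj}-B_j(\Sigma)\}$, $k=1,2$, converge to independent centered normal vectors $\xi_1,\xi_2$. Their common covariance is $\mathbb E(X_j^2\varepsilon\varepsilon^\top)$, evaluated at $\Sigma=I$ with $\varepsilon=\mathbf f(Y)-B^\top X$. It is nonzero, since a bounded nonconstant $\mathbf f(Y)$ cannot be linear in $X$.

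If $n\rho_n^{2k^*}\to\infty$, Theorem 4.1(ii) gives $W_j\to\infty$ in probability on $\mathcal A$, while $W_j=O_p(1)$ off $\mathcal A$. Then $L\le\min_{\mathcal A}W_j$ with probability tending to one.

If $n\rho_n^{2k^*}\to0$, take $j$ with $k_j=k^*$. Then $W_j$ converges in law to $\xi_1^\top\xi_2$, which is symmetric and has no atom at zero. So $\Pr(W_j<0)\to1/2$, and a variable with $W_j<0$ is never selected. ∎

## Supplementary Material: proofs of lemmas in Appendix

### Proof of Lemma A.1

All hyperplanes pass through the origin. We show that the conclusion holds outside the zero sets of finitely many nonzero analytic functions.

*Step 1: the restriction is not even.* Some homogeneous Taylor component of $g$ of odd degree is nonzero. It vanishes on every hyperplane on which $g$ is even, so there are finitely many such hyperplanes. For each of them, say $K$, fix $0\ne w\in K$. Outside the zero set of $\partial_wg$, we have $\nabla g(x)^\perp\ne K$. We also remove the zero set of $\partial_1g$, so that $\nabla g(x)\ne0$.

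Call a hyperplane $K$ *good* if no $0\ne w\in K$ has $\partial_wg=0$ on $U\cap K$. It remains to show that $\nabla g(x)^\perp$ is good outside one more zero set.

*Step 2: a good hyperplane exists.* We choose $z_1,z_2,\ldots\in U$ so that $M_k=(z_a^\top\nabla g(z_b))_{a,b\le k}$ is invertible. Suppose $z_1,\dots,z_k$ have been chosen, with $0\le k<d$. Put

$$
V=\mathrm{Span}(z_1,\dots,z_k),\qquad V'=\{\nabla g(z_1),\dots,\nabla g(z_k)\}^\perp .
$$

Invertibility of $M_k$ gives $\mathbb R^d=V\oplus V'$, with $V'\ne0$. Write $z=v+v'$ accordingly.

If $v'^\top\nabla g(z)=0$ for all $z\in U$, then $g(v+tv')$ is constant in $t\in[0,1]$ for small $v,v'$. This would give $\partial_wg\equiv0$ for $w\in V'$, contrary to admissibility. So we can take $z_{k+1}=v+v'$ with $v'^\top\nabla g(z_{k+1})\ne0$. Row operations give

$$
\det M_{k+1}=v'^\top\nabla g(z_{k+1})\,\det M_k\ne0 .
$$

Invertibility of $M_{d-1}$ shows that $\mathrm{Span}(z_1,\dots,z_{d-1})$ is good.

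*Step 3: a polynomial criterion.* Choose orthonormal coordinates in which the last coordinate vanishes on this good hyperplane. For $a\in\mathbb R^{d-1}$, put $g_a(u)=g(u,a^\top u)$. The Taylor coefficients at $u=0$ of the $d-1$ partial derivatives of $g_a$ are polynomials in $a$.

At $a=0$, these $d-1$ sequences of coefficients are linearly independent. So one of their minors of order $d-1$, say $R(a)$, satisfies $R(0)\ne0$. Whenever $R(a)\ne0$, the hyperplane $\{(u,a^\top u)\}$ is good. Hence

$$
P_0(\ell)=\ell_d^{\,1+\deg R}\,R(-\ell_1/\ell_d,\dots,-\ell_{d-1}/\ell_d)
$$

is a nonzero homogeneous polynomial, and $\ell^\perp$ is good whenever $P_0(\ell)\ne0$. If $P_0(\nabla g)\not\equiv0$, the proof is complete.

*Step 4: the gradient satisfies a polynomial relation.* In the remaining case we use a device of Gordan and Noether (1876). Let $P$ be a nonzero homogeneous polynomial of least degree with $P(\nabla g)\equiv0$. Put $\omega(x)=(\nabla P)\{\nabla g(x)\}$. By minimality, $\omega\not\equiv0$.

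Differentiating the relation gives $\nabla^2g(x)\,\omega(x)=0$. Along an integral curve of $\omega$, the gradient $\nabla g$ is therefore constant. Then $\omega$ is constant too, so the curve is a straight line. By analyticity in $t$ and convexity of $U$,

$$
\nabla g\{x+t\omega(x)\}=\nabla g(x)\quad\text{whenever }x\in U\text{ and }x+t\omega(x)\in U. \tag{S.1}
$$

Choose $u_n\to0$ with $\omega(u_n)\ne0$ and $\omega(u_n)/\|\omega(u_n)\|\to\omega_0$. We claim that $\ell^\perp$ is good whenever $\ell^\top\omega_0\ne0$. Put

$$
\pi(x)=x-\frac{\ell^\top x}{\ell^\top\omega(x)}\,\omega(x)\in\ell^\perp .
$$

Then $\pi(u_n)\to0$. For a large $n$, the map $\pi$ is thus defined on a neighborhood of $u_n$ and sends it into $U\cap\ell^\perp$. If $\partial_wg=0$ on $U\cap\ell^\perp$, then (S.1) gives $\partial_wg=0$ on that neighborhood, and hence on $U$. So $w=0$, which proves the claim.

Consequently $\nabla g(x)^\perp$ is good outside the zero set of $\partial_{\omega_0}g$. ∎

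### Proof of Lemma A.2

For $x\in U$ and $s\in[-1,1]$, define the continuous function

$$
q(s,x)=\int_0^1x^\top\nabla g\big(\{s+r(1-s)\}x\big)\,dr .
$$

Then $(1-s)q(s,x)=g(x)-g(sx)$ and $q(1,x)=x^\top\nabla g(x)$. The set $U_0$ of points $x$ such that $q(\cdot,x)$ has no zero on $[-1,1]$ is open.

It is also nonempty. Choose $u$ such that $\zeta(t)=g(tu)$ is not even near zero. By analyticity, for small $t_0>0$ we have $\zeta(t_0)\ne\zeta(-t_0)$, and $\zeta'(t)\ne0$ for $0<|t|\le t_0$. Thus $\zeta$ is strictly monotone on each half of $[-t_0,t_0]$. One endpoint is therefore its unique maximizer or its unique minimizer on this interval. The corresponding point $\pm t_0u$ lies in $U_0$.

We now use induction on $d$. If $d=1$, take $x_1\in U_0$. The only competing vector is $-x_1$, and $g(-x_1)\ne g(x_1)$.

Let $d\ge2$. By Lemma A.1, we can choose $x_1\in U_0$ so that $g$ is admissible on $K=\nabla g(x_1)^\perp$. Since $q(1,x_1)\ne0$, we have $x_1\notin K$. For small $\epsilon>0$, the set

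$$
\mathcal E_\epsilon=\{sx_1+v:\ |s|\le1,\ v\in K,\ \|v\|^2\le\epsilon^2(1-s^2)\}
$$

lies in a fixed compact convex subset of $U$. There $\nabla g$ is Lipschitz. Since $v^\top\nabla g(x_1)=0$, on $\mathcal E_\epsilon$ we have

$$
|g(sx_1+v)-g(sx_1)|\le C\{(1-s)\|v\|+\|v\|^2\}\le C(\epsilon+2\epsilon^2)(1-s),
$$

with $C$ independent of $\epsilon$. Also $|g(x_1)-g(sx_1)|\ge c(1-s)$, where $c=\min_s|q(s,x_1)|>0$. Fix $\epsilon$ smaller than the radius of $U$ and so small that $C(\epsilon+2\epsilon^2)<c$. Then $x_1$ is the only point of $\mathcal E_\epsilon$ at which $g$ equals $g(x_1)$.

Apply the induction hypothesis on the ball of radius $\epsilon$ in $K$ to obtain $x_2,\dots,x_d$. The ellipsoid of the basis $x_1,\dots,x_d$ lies in $\mathcal E_\epsilon\subset U$.

Suppose $x_1',\dots,x_d'$ satisfy the two conditions of the lemma. The first gives $(x_1',\dots,x_d')=(x_1,\dots,x_d)O$ for an orthogonal matrix $O$, so $x_1'\in\mathcal E_\epsilon$. The second then forces $x_1'=x_1$. Therefore

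$$
\sum_{k\ge2}x_k'x_k'^\top=\sum_{k\ge2}x_kx_k^\top .
$$

This places $x_2',\dots,x_d'$ in $K$, and the induction hypothesis gives $x_k'=x_k$ for $k\ge2$. ∎
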